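# Order-Optimal Trade-Offs Between Power Balance and Cost in Single-Period Economic Dispatch With Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

Dear Editor,

This letter studies how accurately $m$ generators can solve the single-period economic dispatch problem when an eavesdropper reads every message and each whole cost function must remain $\varepsilon$-differentially private. Costs are convex and nondecreasing, possibly nonsmooth. Capacities and the clearing price are bounded, and the network is directed, time-varying and jointly strongly connected. For large $m$ and $\varepsilon\le1$, we determine the best trade-off between power imbalance and cost up to absolute constants. We also determine the trade-off between imbalance and inefficiency in a stated range of larger $\varepsilon$.

Our starting point is the work of Xu, Yu, Yuan, Fu and Liu [1], who add summable noise to the distributed subgradient method [2]. Their Theorem 2 bounds the dual error up to a bias that depends on the stepsize and the noise. Their privacy statement is qualitative. In their notation, an eavesdropper can compute

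$$\bar\lambda^i(k+1)-\sum_j w^i_j(k)\bar\lambda^j(k)=o_i(k+1)-\alpha\partial_{K_i}(k),$$

and so recovers the local subgradient with an error tending to zero. This raises the question of how much error a quantitative privacy guarantee forces.

Differential privacy [3] has been applied to resource allocation in several ways. Han, Topcu and Pappas [4] use a trusted coordinator. The algorithms in [5], [6] tolerate an eavesdropper but assume strongly convex costs and protect only restricted changes of a cost. The exact convergence in [7] concerns adjacent costs whose gradients agree near the optimum. General convex programs and packing problems are treated under joint privacy, with a trusted curator, in [8]–[10]. For one resource with supply proportional to $m$, the one-pass method of [9] loses $\tilde O(\sqrt m/\varepsilon)$ in the objective. The same scale governs locally private estimation [11].

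The closest result known to us is that of Aamand, Boninsegna, Gentle, Imola and Pagh [12]. Using noisy binary search [13], they show that the optimal rank error for a quantile on $B$ points is of order $\sqrt{m\log B}/\varepsilon$, when $\varepsilon<1$ and each agent reports once. For linear costs and equal capacities the clearing price is such a quantile. A price alone, however, does not divide the demand among marginal generators. Their lower bound also does not cover dispatch, where outputs are chosen privately and no price need be announced.

Our contributions are as follows, with capacities and the clearing price normalized to at most one.

1) We give an algorithm with one-bit reports. For $\varepsilon\le1$ and $\sigma=\sqrt m/\varepsilon$, it has expected excess cost at most any prescribed $\gamma>0$ and expected imbalance $O(\sigma\sqrt{\log(e+\sigma/\gamma)})$. The cost error can thus be far below the noise scale $\sigma$.

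2) For large $m$, $\varepsilon\le1$ and $\gamma$ at most a small multiple of $m$, this bound, capped at $m$, is optimal among all interactive protocols. We also find the optimal order of the dual error, which is the quantity bounded in [1].

3) For large $m$, $\varepsilon\ge1$, $\gamma\le1$ and $e^{2\varepsilon}\log(m/\gamma)\le m$, the optimal imbalance at inefficiency $\gamma$ is of order $\sqrt m\,\big(e^{-\varepsilon/3}+e^{-\varepsilon/2}\sqrt{\log(m/\gamma)}\big)$.

**Problem formulation:** After a translation and a choice of units, the dispatch problem and its dual function are

$$V(D)=\min\Big\{\sum_{i=1}^m f_i(g_i):\ g_i\in\Omega_i,\ \sum_{i=1}^m g_i=D\Big\},\tag{1}$$

$$K(\lambda)=\lambda D+\sum_{i=1}^m\min_{x\in\Omega_i}\big(f_i(x)-\lambda x\big),\tag{2}$$

where $\Omega_i=[0,g_i^+]\subseteq[0,1]$ and $0\le D\le\sum_i g_i^+$. The cost $f_i$ is private. The labels, $m$, $D$ and the sets $\Omega_i$ are public.

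*Assumption 1:* Each $f_i$ is continuous, convex and nondecreasing, and $K$ attains its maximum $K^*=V(D)$ at some $\lambda^*\in[0,1]$.

*Assumption 2:* The communication digraphs do not depend on the costs or the random coins. For a known $N$, the union of any $N$ consecutive digraphs is strongly connected.

A *protocol* runs for finitely many steps and may use public coins and independent private coins. Each agent computes its messages and its final output $g_i\in\Omega_i$ from its cost, the coins available to it and the messages it has received. The transcript $\Pi$ consists of all messages and public coins. The outputs are not published.

*Definition 1:* A protocol is *$\varepsilon$-private* if $\mathbb P_f(\Pi\in A)\le e^\varepsilon\,\mathbb P_{f'}(\Pi\in A)$ for every event $A$ and all profiles $f,f'$ of continuous, convex, nondecreasing costs that differ in one agent.

With $S=\sum_i g_i$, define the *imbalance*, the *inefficiency* and the *excess cost* by

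$$b=|S-D|,\qquad I=\sum_i f_i(g_i)-V(S),\qquad J=\sum_i f_i(g_i)-V(D).$$

Let $r_I(\gamma)$ be the infimum of those $r$ such that, for every choice of $D$ and the $\Omega_i$, some $\varepsilon$-private protocol has $\mathbb Eb\le r$ and $\mathbb EI\le\gamma$ whenever Assumptions 1 and 2 hold. Define $r_J(\gamma)$ likewise with $J$ in place of $I$. Logarithms are natural, and $\lesssim$, $\asymp$ hide absolute constants.

Let $s_i(\lambda)$ be the smallest minimizer of $f_i(x)-\lambda x$ on $\Omega_i$ when $\lambda<1$, and the largest when $\lambda\ge1$. Each $s_i$ is nondecreasing. By Assumption 1, the excess supply $H=\sum_i s_i-D$ satisfies

$$H(\lambda)\le0\ \text{ for }\lambda\le0,\qquad H(\lambda)\ge0\ \text{ for }\lambda\ge1.\tag{3}$$

Fix a price resolution $w\in(0,1]$ and set

$$p=\lceil\varepsilon\rceil,\quad T=pm,\quad \rho=(1+1/p)^{-1/2},\quad \sigma=\sqrt{pm}/\varepsilon,\quad \ell=\log\big(2+\tfrac1{2w}\big),$$

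$$\bar Q=350\,Tp^2/\varepsilon^2,\quad \eta=2\sqrt{\ell/\bar Q},\quad R=19\,\sigma\sqrt\ell,\quad X=[-2w,1+2w].$$

Let $\psi_z(\lambda)$ be the projection of $(\lambda-z)/w$ onto $[-1,1]$.

*Algorithm 1:*

1) *Schedule.* Using public coins, draw agents $i_1,\dots,i_T$ independently and uniformly. Let $j_t$ count the occurrences of $i_t$ among $i_1,\dots,i_t$, and put
$$\varepsilon_t=(1-\rho)\rho^{j_t-1}\varepsilon,\qquad \kappa_t=\tanh(\varepsilon_t/2),\qquad Q=\sum_t\kappa_t^{-2}.$$
Redraw the schedule until $Q\le\bar Q$.

2) *Search.* For $t=1,\dots,T$, let $\lambda_t$ be the median of the density on $X$ proportional to $\exp\big(\eta\sum_{k<t}y_k\operatorname{sgn}(\lambda_k-x)\big)$. Agent $i_t$ floods a random bit $\xi_t\in\{-1,1\}$ with mean $\kappa_t(2s_{i_t}(\lambda_t)-1)$. All agents set
$$y_t=\tfrac12(1+\xi_t/\kappa_t)-D/m.$$

3) *Dispatch.* Let $\mu$ be the empirical distribution of $\lambda_1,\dots,\lambda_T$. Let $z$ be the smallest zero in $[0,1]$ of the continuous function $z\mapsto\int\psi_z\,d\mu$. If there is none, take $z=0$ when the function is negative and $z=1$ when it is positive. Agent $i$ outputs
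$$g_i=\int s_i\,d\nu,\qquad \nu=(1-|\psi_z|)\,\mu+\Big(\int|\psi_z|\,d\mu\Big)\delta_z.\tag{4}$$

Flooding one bit takes at most $(m-1)N$ steps. Once the schedule is shared, the algorithm therefore stops within $T(m-1)N$ steps.

*Remark 1:* Step 2 combines probabilistic bisection [14], [15] with randomized response [16]. The point $z$ is Huber's location estimate [17], and computing outputs privately from public prices follows [8]. The geometric budgets in Step 1 permit sampling with replacement at no logarithmic loss, a difficulty noted in [12]. The localized average (4) turns the search into a dispatch, even when supply jumps at the clearing price.

**Main results:** We begin with the basic inequality of the search. All proofs are in the supplementary material below.

*Lemma 1:* For any functions $s_i:\mathbb R\to[0,1]$ used in Steps 1 and 2, there is a random variable $a\ge0$ such that $\int H\psi_x\,d\mu\le a$ simultaneously for all $x\in[-w,1+w]$, and

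$$\mathbb Ea\le4R,\qquad \mathbb P(a>3R)\le4w,\qquad \mathbb E(a-3R)_+\le3wR.$$

*Theorem 1:* Let Assumptions 1 and 2 hold, with $\varepsilon>0$ and $w\in(0,1]$.

1) Algorithm 1 satisfies
$$\mathbb Eb\le8R,\qquad \mathbb EI\le4wR,\qquad \mathbb E[K^*-K(z)]\le12R.$$

2) Run it instead with demand $D-6R$, or output $g=0$ if $D\le6R$. Then, relative to the true demand,
$$\mathbb Eb\le14R,\qquad \mathbb EI\le4wR,\qquad \mathbb EJ_+\le10wR.$$

*Theorem 2:* Both versions are $\varepsilon$-private. The guarantee for an agent also holds against an eavesdropper who knows the costs and coins of all other agents.

We next turn to optimality. Below, $m_0$ and $c_0$ are positive absolute constants. The lower bounds hold on every network, including the complete one, and allow any number of messages per agent.

*Theorem 3:* Let $m\ge m_0$, $0<\varepsilon\le1$ and $0<\gamma\le c_0m$. Then

$$r_I(\gamma)\asymp r_J(\gamma)\asymp\min\Big\{m,\ \frac{\sqrt m}{\varepsilon}\sqrt{\log\Big(e+\frac{\sqrt m}{\varepsilon\gamma}\Big)}\Big\}.\tag{5}$$

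Moreover, among $\varepsilon$-private protocols, the least worst-case value of $\mathbb E[K^*-K(z)]$ for the price estimate $z$ of a designated agent is of order $\min\{m,\sqrt m/\varepsilon\}$.

In this range, exact balance is incompatible even with excess cost $c_0m$, and exact efficiency forces imbalance of order $m$. For an imbalance allowance $r$ between a large multiple of $\sigma$ and a small multiple of $m$, the least achievable $\gamma$ is $\sigma\exp(-\Theta(r^2/\sigma^2))$.

For large $\varepsilon$, the bound of Theorem 1 decays only like $\varepsilon^{-1/2}$. Letting only a small, self-selected group carry out the final search gives the optimal exponents.

*Theorem 4:* Let $m\ge m_0$, $\varepsilon\ge1$, $0<\gamma\le1$ and $e^{2\varepsilon}\log(m/\gamma)\le m$. Then

$$r_I(\gamma)\asymp\sqrt m\,\Big(e^{-\varepsilon/3}+e^{-\varepsilon/2}\sqrt{\log(m/\gamma)}\Big).\tag{6}$$

*Remark 2:* These results use a different iteration from [1], and the constants are not optimized. The lower bounds concern pure privacy without secret channels or shared keys. For $\varepsilon>1$ we do not determine $r_J$, nor $r_I$ outside the range of Theorem 4.

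**Supplementary material:** We prove the statements in order.

*Proof of Lemma 1:* First consider the schedule without redrawing. Since $j_t-1$ is binomial with parameters $t-1$ and $1/m$,

$$\mathbb E\rho^{-2(j_t-1)}=\big(1+\tfrac1{pm}\big)^{t-1}\le e.$$

Also $1-\rho\ge(1-\rho^2)/2\ge1/(4p)$ and $\coth^2(x/2)\le1+4/x^2$. Hence $\mathbb E\kappa_t^{-2}\le1+64ep^2/\varepsilon^2\le175p^2/\varepsilon^2$, and $Q\le\bar Q$ with probability at least $1/2$.

Put $h=H/m$ and

$$Y(x)=\sum_ty_t\operatorname{sgn}(\lambda_t-x),\qquad U(x)=\sum_t\big(h(\lambda_t)-y_t\big)\operatorname{sgn}(\lambda_t-x).$$

Because $\lambda_t$ is a median, update $t$ multiplies the total weight by exactly $\cosh(\eta y_t)$. Since $|y_t|\le1/\kappa_t$,

$$\frac1{|X|}\int_Xe^{\eta Y(x)}dx=\prod_t\cosh(\eta y_t)\le e^{\eta^2Q/2}.\tag{7}$$

Given the past and $i_t$, the variable $y_t$ has mean $s_{i_t}(\lambda_t)-D/m$ and lies in an interval of length $1/\kappa_t$. Given the past alone, this mean has expectation $h(\lambda_t)$ and lies in an interval of length one. Two applications of Hoeffding's lemma, together with $\kappa_t\le1$, give

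$$\mathbb E\Big[\exp\Big(\pm\eta\big(h(\lambda_t)-y_t\big)-\frac{\eta^2}{4\kappa_t^2}\Big)\,\Big|\,\text{past}\Big]\le1.$$

Therefore $Z=|X|^{-1}\int_Xe^{\eta U(x)-\eta^2Q/4}dx$ has mean at most one. Redrawing conditions the process on $Q\le\bar Q$, so $\mathbb EZ\le2$ in Algorithm 1.

For $x\in[-w,1+w]$, the interval $[x-w,x+w]$ occupies a fraction $e^{-\ell}$ of $X$. The average of $\operatorname{sgn}(\lambda-\cdot)$ over it is $\psi_x(\lambda)$. Apply Jensen's inequality on this interval to (7) and to the definition of $Z$, and add the results:

$$\sum_th(\lambda_t)\psi_x(\lambda_t)\le\frac{2\ell+\log Z}{\eta}+\frac34\eta\bar Q=\sqrt{\ell\bar Q}\Big(\frac52+\frac{\log Z}{2\ell}\Big).$$

Since $(m/T)\sqrt{\ell\bar Q}\le R$, we may take $a=R\big(5/2+(\log Z)_+/(2\ell)\big)$. The three estimates follow from $\mathbb P(\log Z>v)\le2e^{-v}$, $\ell\ge0.9$ and $e^{-\ell}\le2w$. ∎

*Proof of Theorem 1:* By (3), $H\le H\psi_{-w}$ and $-H\le H\psi_{1+w}$ pointwise. Lemma 1 therefore gives $|\int H\,d\mu|\le a$. The choice of $z$ and (3) give $H(z)\int\psi_z\,d\mu\ge0$. As $H$ is nondecreasing,

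$$F:=\int|\psi_z|\,|H-H(z)|\,d\mu=\int\psi_zH\,d\mu-H(z)\int\psi_z\,d\mu\le a.$$

It follows that

$$b=\Big|\int H\,d\nu\Big|\le\Big|\int H\,d\mu\Big|+F\le2a.\tag{8}$$

Define the nonnegative quantity

$$\Gamma(g,z)=\sum_i\Big[f_i(g_i)-zg_i-\min_{x\in\Omega_i}\big(f_i(x)-zx\big)\Big]=\sum_if_i(g_i)-z(S-D)-K(z).$$

Use convexity and the inequality $f_i(s_i(\lambda))-\lambda s_i(\lambda)\le f_i(s_i(z))-\lambda s_i(z)$. For every price $z$ and every dispatch of the form $g_i=\int s_i\,d\nu$ with $\nu$ a probability measure, they give

$$\Gamma(g,z)\le\int(\lambda-z)\big(H(\lambda)-H(z)\big)\,d\nu(\lambda).\tag{9}$$

The measure in (4) is supported in $[z-w,z+w]$, where $|\lambda-z|=w|\psi_z(\lambda)|$. Hence $\Gamma(g,z)\le wF\le wa$. Weak duality and $\Gamma(g,\lambda^*)\ge0$ give

$$I\le\Gamma(g,z),\qquad J\le\Gamma(g,z)+z(S-D),\qquad K^*-K(z)\le\Gamma(g,z)+|z-\lambda^*|\,b.$$

Taking expectations proves part 1.

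For part 2, the dispatch $g=0$ has $I=0$, $J\le0$ and $b=D$. This settles the case $D\le6R$. Otherwise (3) also holds for the reduced demand, so $|S-D+6R|\le2a$ and $\Gamma(g,z)\le wa$. Thus $J_+\le wa+2(a-3R)_+$, and Lemma 1 finishes the proof. ∎

*Proof of Theorem 2:* The transcript is determined by the bits $\xi_t$ and by data independent of the costs. Given the schedule and the earlier bits, changing $f_i$ affects the law of $\xi_t$ only if $i_t=i$. It then changes each probability by a factor of at most $(1+\kappa_t)/(1-\kappa_t)=e^{\varepsilon_t}$. The budgets of one agent sum to at most $\varepsilon$. The argument is unchanged after conditioning on the other agents' coins. ∎

For the lower bounds, take $\Omega_i=[0,1]$. All costs used are 1-Lipschitz, so Assumption 1 holds, and each argument involves finitely many costs.

We use the standard product structure of protocols, which underlies the interactive lower bounds in [18]–[20]. The law of a message, given the earlier transcript, depends only on its sender's cost. Hence $\Pi$ has a density of the form $\prod_iq_i(\pi;f_i)$. If the costs are drawn independently, the agents' pairs (cost, private coins) remain independent given $\Pi$. The conditional law of an agent's coins depends only on $\Pi$ and its own cost. Finally, privacy implies that $q_i(\pi;f_i)/q_i(\pi;f_i')\in[e^{-\varepsilon},e^\varepsilon]$ almost surely. Write

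$$\zeta=(e^\varepsilon-1)(1-e^{-\varepsilon}),\qquad \omega=\min\{m,\sqrt{m/\zeta}\}.$$

*Lemma 2:* Fix two costs. Suppose that each agent in a pool of $n$ agents independently has the first cost with probability $\beta$, and the second otherwise. Fix all other agents' costs. Let $P_\beta$ be the joint law of $\Pi$ and the outputs of the agents outside the pool. For an $\varepsilon$-private protocol,

$$\mathrm{KL}(P_{\beta'}\|P_\beta)\le n(\beta'-\beta)^2\zeta\qquad(\beta,\beta'\in[0,1]).$$

*Proof:* The outside outputs are a fixed randomized function of $\Pi$, so it suffices to treat $\Pi$. Let $P^{(i)}$ be its law when agent $i$ uses $\beta$ and the rest of the pool uses $\beta'$. The product structure gives $dP_{\beta'}/dP_\beta=\prod_idP_{\beta'}/dP^{(i)}$. Therefore

$$\mathrm{KL}(P_{\beta'}\|P_\beta)=\sum_i\mathrm{KL}(P_{\beta'}\|P^{(i)})\le\sum_i\chi^2(P_{\beta'}\|P^{(i)}).$$

Let $A_1,A_2$ be the transcript densities given the two costs of agent $i$, with the rest of the pool using $\beta'$. The $i$th term on the right is

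$$(\beta'-\beta)^2\int\frac{(A_1-A_2)^2}{\beta A_1+(1-\beta)A_2}\le(\beta'-\beta)^2\max\{\chi^2(A_1\|A_2),\chi^2(A_2\|A_1)\},$$

by convexity of $1/x$. Each of these two divergences is the variance of a variable with mean one and values in $[e^{-\varepsilon},e^\varepsilon]$. It is therefore at most $\zeta$. ∎

*Lemma 3:* There are absolute constants $\omega_0,L_0\ge1$ with the following property. If $\omega\ge\omega_0$ and $L=\log(\omega/\gamma)\ge L_0$, then

$$r_I(\gamma)\gtrsim\min\{m,\sqrt{mL/\zeta}\}.$$

If also $\varepsilon\le1$, the same bound holds for $r_J(\gamma)$.

*Proof:* Set

$$n=\lfloor m/2\rfloor,\qquad u=10^{-3}\min\{m,\sqrt{mL/\zeta}\},\qquad \beta=u/n,\qquad D=u/2.\tag{10}$$

Then $u\ge10^{-3}\omega$, $\beta\le0.003$ and $k:=n\beta^2\zeta\le3\cdot10^{-6}L$. Agents have cost $f(x)=x$ unless stated otherwise. Each member of a pool of $n$ agents receives a special cost with probability $\beta$. The number $M$ of special agents has mean $u$ and variance at most $u$.

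*Inefficiency.* Let $B=\lfloor e^{L/4}\rfloor$, draw $\theta$ uniformly from $\{1/B,2/B,\dots,1\}$, and take $\theta x$ as the special cost. This hidden atom follows [12]. To recover it from private outputs, give the cost $x^2/2$ to $n_0=\lfloor u/4\rfloor\ge u/8$ agents outside the pool. Let $\bar g$ be their average output.

Suppose that $M\ge3u/4$ and $b\le u/4$. Then $S\in[n_0\theta,n_0\theta+M]$, so some best responses to the price $\theta$ sum to $S$. Consequently

$$I=\Gamma(g,\theta)\ge n_0(\bar g-\theta)^2/2.$$

If in addition $I<u/(64B^2)$, rounding $\bar g$ to the grid returns $\theta$.

Assume that $\mathbb EI\le\gamma$ and $\mathbb Eb\le u/32$ on every profile. By the Chebyshev and Markov inequalities, rounding fails with probability at most

$$16/u+1/8+64B^2\gamma/u\le16/u+1/8+64000\,e^{-L/2}\le1/2.$$

Fano's inequality shows that the mutual information between $\theta$ and $(\Pi,\bar g)$ is at least $\frac12\log B-\log2$. Comparing with $P_0$, which does not depend on $\theta$, Lemma 2 bounds it by $k$. This is a contradiction for large $L_0$.

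*Excess cost.* Let $\varepsilon\le1$, and assume that $\mathbb EJ\le\gamma$ and $\mathbb Eb\le D/12$ on every profile. Choose as the pool the $n$ agents with the smallest expected outputs when all costs equal $x$. Take the special cost to be zero, and let $Y$ be the total output outside the pool.

Under $P_0$ we have $\mathbb EY\ge(D-\mathbb Eb)/2$. Since $Y\le D+b$, we also have $\mathbb EY\le D/8+D\,P_0(Y\ge D/8)+\mathbb Eb$. Hence $P_0(Y\ge D/8)\ge1/4$. Lemma 2 and data processing give

$$k\ge\tfrac14\log\frac1{P_\beta(Y\ge D/8)}-\log2,\qquad\text{so}\qquad P_\beta(Y\ge D/8)\ge e^{-4k}/16.$$

Here $\zeta\le1.09$, so $k\le u/300$. For large $\omega_0$, Chernoff's bound gives $\mathbb P(M<D)\le e^{-u/8}\le e^{-4k}/32$. On profiles with $M\ge D$ we have $V(D)=0$ and $J\ge Y$. Averaging the guarantee over these profiles gives

$$\gamma\ge\frac D8\cdot\frac{e^{-4k}}{32}\ge\frac{10^{-3}\omega}{512}\,e^{-L/2}.$$

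For large $L_0$ this contradicts $\gamma=\omega e^{-L}$. ∎

*Lemma 4:* If $m\ge m_0$, $\varepsilon\le1$ and $\gamma\le c_0m$, then $r_I(\gamma),r_J(\gamma)\gtrsim\omega$.

*Proof:* Take $D=m/2$. Let each agent independently have cost zero with probability $\beta$, indicated by $X_i=1$, and cost $x$ otherwise. Write $M=\sum_iX_i$. Assume that $\mathbb Eb\le c_0\omega$ on every profile, together with either cost guarantee.

At $\beta=1/2$ we have $\mathbb E|M-D|\le\sqrt m/2$. Since $V(v)=(v-M)_+$, either guarantee bounds the expected total cost by $\gamma+\mathbb Eb+\sqrt m/2$. The identity $\sum_i|g_i-X_i|=2\sum_if_i(g_i)+M-S$ then gives

$$\mathbb E\sum_i|g_i-X_i|\le2\gamma+3\,\mathbb Eb+\sqrt m\le5c_0m+\sqrt m.\tag{11}$$

Given $\Pi=\pi$, the probability that $X_i=1$ is $v_i(\beta)=\beta\tau_i/(\beta\tau_i+1-\beta)$ for some $\tau_i(\pi)\in[1/e,e]$. Thus $v_i(1/2)\in[1/4,3/4]$ and $v_i'(\beta)\in[1/e,e]$. The conditional means $\bar g_i(x)=\mathbb E[g_i\mid\Pi=\pi,X_i=x]$ do not depend on $\beta$.

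Put $d_i=1-\bar g_i(1)+\bar g_i(0)\ge0$. The left side of (11) is at least $\frac14\mathbb E\sum_id_i$. For small $c_0$ and large $m_0$, the event $\sum_id_i\le m/(2e^2)$ therefore has $P_{1/2}$-probability at least $3/4$. Let $\beta'=1/2+\omega/(3m)$. On that event,

$$\mathbb E_{\beta'}[S\mid\pi]-\mathbb E_{1/2}[S\mid\pi]=\sum_i\big(v_i(\beta')-v_i(\tfrac12)\big)(1-d_i)\ge\frac\omega{3m}\Big(\frac me-e\sum_id_i\Big)\ge\frac\omega{6e}.$$

By Lemma 2 and Pinsker's inequality, the two transcript laws are within $1/4$ in total variation. Their pointwise minimum thus gives this event mass at least $1/2$. Conditional Jensen yields $\mathbb E_{1/2}b+\mathbb E_{\beta'}b\ge\omega/(12e)$, a contradiction for small $c_0$. ∎

*Proof of Theorem 3:* We have $w\ell\le1$, so $10wR\le190\sigma\sqrt w$. Apply Theorem 1, part 2, with $w=\min\{1,(\gamma/(190\sigma))^2\}$. Together with Theorem 2 and the dispatch $g=0$, this proves the upper bound in (5).

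For $\varepsilon\le1$ we have $\varepsilon^2\le\zeta\le1.09\varepsilon^2$. Hence $\omega\asymp\min\{m,\sigma\}$, and $\omega\ge\omega_0$ for large $m$. If $\gamma\le\omega e^{-L_0}$, Lemma 3 gives the lower bound. Otherwise the right side of (5) is $O(\omega)$, and Lemma 4 gives it.

For the dual error, Theorem 1 with $w=1$ gives $O(\sigma)$, and the estimate $z=0$ gives at most $m$. For the converse, use (10) with $L=1$, zero special cost, and a pool that excludes the designated agent. Treat that agent's estimate as part of its output.

When $M=0$, an estimate $z\le1/2$ has error at least $u/4$. When $M\ge3u/4$, an estimate $z>1/2$ has error at least $u/8$. Lemma 2 bounds the total variation between $P_0$ and $P_\beta$ by $1/4$, and $\mathbb P(M<3u/4)\le1/4$ for large $m$. The two expected errors therefore sum to at least $u/16\gtrsim\omega$. ∎

For the rest of the proofs, assume the hypotheses of Theorem 4 and put $\Lambda=\log(m/\gamma)\ge\log m$.

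*Lemma 5:* Suppose that $n\le m$ agents hold nondecreasing, $2e^{2\Lambda}$-Lipschitz functions from $[0,1]$ to $[0,1]$, with sum $G$. For every public target $d\in\mathbb R$, there is a 1-private protocol that returns a public $x\in[0,1]$ with the following property. With probability at least $1-1/m$, $G(x)$ is the projection onto $[G(0),G(1)]$ of a number within $C\sqrt{n\Lambda}$ of $d$. Here $C$ is absolute.

*Proof:* If $n=0$ or $d<0$, return $0$. If $d>n$, return $1$. Otherwise extend each function by linear interpolation so that it equals zero on $(-\infty,-1]$ and one on $[2,\infty)$. Rescale $[-1,2]$ to $[0,1]$. The new functions are $6e^{2\Lambda}$-Lipschitz and satisfy (3) with demand $d$.

Run Algorithm 1 on them with privacy parameter one and $w=e^{-3\Lambda}$. The proof of (8) used only Lemma 1, monotonicity and (3). With probability at least $1-4w\ge1-1/m$, the extended sum at $z$ is therefore within

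$$114\sqrt{n\ell}+6ne^{2\Lambda}w\le C\sqrt{n\Lambda}$$

of $d$. Undo the rescaling and project the resulting point onto $[0,1]$. This projects the value of the sum onto $[G(0),G(1)]$. ∎

*Proof of Theorem 4, upper bound:* For $\varepsilon<6$, use Theorem 3 with privacy parameter one. So let $\varepsilon'=\varepsilon-3\ge3$.

Let $\tilde s_i(x)$ be the average of $s_i$ over $[2x-\gamma/m,2x]$, and put $G=\sum_i\tilde s_i$. Each $\tilde s_i$ is nondecreasing and $2e^\Lambda$-Lipschitz, and $G(0)\le D\le G(1)$. By (9) with price $2x$, the dispatch $g_i=\tilde s_i(x)$ has $I\le\gamma$ for every $x$. We choose $x$ in three stages.

1) Put $\Delta=C\sqrt{m\Lambda}$. Apply Lemma 5 with targets $D-\Delta$ and $D+\Delta$, and order the results as $x_-\le x_+$. With probability at least $1-2/m$,
$$D-2\Delta\le G(x_-)\le D\le G(x_+)\le D+2\Delta.\tag{12}$$

2) Put $\delta_i=\tilde s_i(x_+)-\tilde s_i(x_-)$. Agent $i$ publicly joins a set $\mathcal M$ with probability $\alpha_i=\frac12\max\{\delta_i,e^{-\varepsilon'}\}$. If it does not join, it publishes an $\varepsilon'$-private unbiased estimate $\hat v_i$ of $\tilde s_i(x_-)$ with variance $O(e^{-2\varepsilon/3})$.

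3) Each member of $\mathcal M$ forms the function
$$\varphi_i(x)=\tfrac13\Big[\tilde s_i(x_-)+\big(\tilde s_i(x)-\tilde s_i(x_-)\big)/\alpha_i\Big],\qquad x\in[x_-,x_+].$$
These functions take values in $[0,1]$ and are $2e^{2\Lambda}$-Lipschitz. Parametrize $[x_-,x_+]$ affinely by $[0,1]$, and apply Lemma 5 with target $(D-\sum_{i\notin\mathcal M}\hat v_i)/3$ to obtain $x$.

The estimate in Stage 2 uses the randomizer of [21], whose variance has the order found in [22]. Round the value without bias to an adjacent multiple of $1/B$, where $B=\lceil e^{\varepsilon'/3}\rceil$. With probability $\chi=(B+1)e^{-\varepsilon'}\le1/2$, replace it by a uniform point of $\{0,1/B,\dots,1\}$. Then subtract $\chi/2$ and divide by $1-\chi$. Every report has probability at least $e^{-\varepsilon'}$, and the variance is at most $4(B^{-2}+\chi)$.

For privacy, fix an agent and a transcript. Stage 1 contributes a likelihood ratio of at most $e^2$. If the agent joins, Stages 2 and 3 contribute at most $e^{\varepsilon'}\cdot e$. Otherwise they contribute at most $2e^{\varepsilon'}$. The product is at most $e^\varepsilon$.

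For accuracy, condition on an outcome of Stage 1 satisfying (12). Since $e^{2\varepsilon}\Lambda\le m$,

$$\sum_i\delta_i\le4\Delta\lesssim me^{-\varepsilon},\qquad \mathbb E|\mathcal M|\lesssim me^{-\varepsilon}.$$

Let $\hat G=\sum_{i\notin\mathcal M}\hat v_i+3\sum_{i\in\mathcal M}\varphi_i$. Then

$$\hat G(x)-G(x)=\sum_{i\notin\mathcal M}\big(\hat v_i-\tilde s_i(x_-)\big)+\sum_i\Big(\frac{\mathbf 1_{i\in\mathcal M}}{\alpha_i}-1\Big)\big(\tilde s_i(x)-\tilde s_i(x_-)\big).$$

The first sum has expected absolute value $O(\sqrt m\,e^{-\varepsilon/3})$. For fixed $x$, the second has independent centered terms bounded by two, with total variance at most $2\sum_i\delta_i$.

Choose at most $m+1$ points of $[x_-,x_+]$, including the endpoints, such that $G$ increases by at most one between consecutive points. Since $G$ and $\hat G$ are nondecreasing, $\|\hat G-G\|_\infty$ on this interval exceeds its maximum over those points by at most one. Bernstein's inequality, a union bound and $\log m\le\Lambda\le me^{-\varepsilon}$ now give

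$$\mathbb E\|\hat G-G\|_\infty\lesssim\sqrt m\,e^{-\varepsilon/3}+\sqrt{me^{-\varepsilon}\Lambda}.$$

By (12), $D$ is within $\|\hat G-G\|_\infty$ of the range of $\hat G$. When Stage 3 succeeds, it follows that

$$b=|G(x)-D|\le3C\sqrt{|\mathcal M|\Lambda}+2\|\hat G-G\|_\infty.$$

Failures have total probability at most $3/m$ and add at most three to $\mathbb Eb$. This proves the upper bound in (6).

*Lower bound:* Here $\omega=\sqrt{m/\zeta}\ge\sqrt m\,e^{-\varepsilon/2}\ge m^{1/4}$, so $\log(\omega/\gamma)\ge\Lambda/4$. Lemma 3 gives the second term of (6).

For the first term we adapt the conditional independence argument of [18]. Let $n=\lfloor m/2\rfloor$, $D=n$ and $B=\lceil e^{\varepsilon/3}\rceil\ge2$. Give $n$ agents the costs $(x-\theta_i)_+$, where the $\theta_i$ are independent and uniform on $\{(j-\frac12)/B:1\le j\le B\}$. Give the other agents the cost $x/2$, and let $Y$ be their total output. Put $\Theta=\sum_i\theta_i$.

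If $b\le n/4$ and $|\Theta-n/2|\le n/4$, some best responses to the price $1/2$ sum to $S$. Then $I=\Gamma(g,1/2)=\frac12\sum_{i\le n}|g_i-\theta_i|$, so $|D-Y-\Theta|\le b+2I$. In all cases $|D-Y-\Theta|\le2n$. Chebyshev's inequality gives $\mathbb P(|\Theta-n/2|>n/4)\le4/(3n)$. Therefore

$$\mathbb E|D-Y-\Theta|\le8\,\mathbb Eb+2\gamma+3.\tag{13}$$

Given $\Pi$, the variables $\theta_1,\dots,\theta_n,Y$ are independent. Any two posterior probabilities of $\theta_i$ have ratio at most $e^\varepsilon$. If the largest is at most $1/2$, two independent copies of $\theta_i$ differ with probability at least $1/2$, so its variance is at least $1/(4B^2)$. Otherwise every value has probability at least $e^{-\varepsilon}/2$. The uniform law has variance at least $1/16$, so the posterior variance is then at least $Be^{-\varepsilon}/32$.

In either case, the conditional variance $v$ of $\Theta$ satisfies $v\gtrsim me^{-2\varepsilon/3}\ge m^{2/3}$. The conditional fourth central moment is at most $3v^2+v\le4v^2$. By Hölder's inequality, the conditional mean absolute deviation is at least $\sqrt v/2$. The expected distance from $\Theta$ to any constant is at least half of this. Hence the left side of (13) is $\gtrsim\sqrt m\,e^{-\varepsilon/3}\ge m^{1/3}$. Since $\gamma\le1$, we obtain $\mathbb Eb\gtrsim\sqrt m\,e^{-\varepsilon/3}$ for large $m$. ∎
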